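# Boosting Conditional Random Fields at the Mixing Rate of the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting for conditional random fields (CRFs) slows down as the labels of the current model become more dependent. We determine how much of this slowdown is necessary. Let the target be any ensemble of bounded weak learners with total weight $B$. We give an algorithm whose training loss after $T$ weak learners is at most the expected loss of the target under the worst mean-zero noise of variance $32B^2/T$ in each potential. This holds on every graph, and indeed for every Lipschitz convex loss. For chains, the excess loss per position is $O(\min\{\bar\gamma B^2/T,\ B/\sqrt T\})$, where $\bar\gamma$ is the average diagonal Hessian bound of the target alone. For $T\ge B^2$ this rate is optimal, however the $T$ weak learners are combined. The general bound is also tight at every target, for convex combinations of suitable weak learners normalized in mean square. For bounded treewidth and a fixed number of labels, the algorithm can be implemented to additive accuracy $\varepsilon$ with overhead linear in the data size and polynomial in $B$, $T$ and $1/\varepsilon$. On general graphs we bound only the number of weak learner calls.

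## 1 Introduction

A conditional random field [12] predicts many dependent labels at once, and its accuracy rests on its potential functions. Boosting builds these functions from weak learners such as regression trees [3]. Each round adds a weak learner that must be fitted, stored and evaluated, so the number of rounds is the basic measure of cost.

Chen, Singh and Guestrin [2] showed how dependence between labels enters this cost. They bound the dense Hessian of a tree-shaped CRF by its diagonal, inflated by factors $\gamma$ computed from Markov chain mixing rates, and shrink the updates accordingly. In their experiments the factors grow during training. They give no convergence rate and leave loopy graphs open. Their work raises two questions. Is a slowdown by $\gamma$ unavoidable? If so, must it be the $\gamma$ of the models visited during training, or only that of the model we hope to match?

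General optimization theory does not settle this. Suppose we want loss within $\varepsilon$ per position of a target ensemble of weight $B$, on sequences of length $n$. Smooth analyses [8, 20] give $O(\gamma_{\max}B^2/\varepsilon)$ rounds. Here $\gamma_{\max}$ must cover every model that might be visited, and can be of order $\min\{n,e^{\Omega(B)}\}$ even when the target has independent labels. Nonsmooth methods [18] give $O(B^2/\varepsilon^2)$ rounds, with no gain when the target mixes well.

In this paper we show that the answer for chains is
$$\Theta\big(B^2\min\{\bar\gamma/\varepsilon,\ 1/\varepsilon^2\}\big)$$
rounds for small $\varepsilon$, where $\bar\gamma$ is the average of the factors of [2] *at the target*. The algorithm is not told $\bar\gamma$, and it may pass through arbitrarily dependent models. By contrast, gradient boosting with exact line search can need more than $n$ rounds when $B$, $\bar\gamma$ and $\varepsilon$ are all constants.

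The upper bound follows from one inequality that holds on any graph (Theorem 4.1). Maurey's argument [16] samples $T$ weak learners from the target, and so produces the target plus noise of variance $B^2/T$. Without knowing the target, our algorithm does as well as the worst noise of comparable variance. It boosts a noise-robust version of the loss and pays for each step by lowering the noise level.

## 2 Overview of Method

**Model Formalization** Each example $(x,y)$ comes with a graph whose nodes take labels in $\{1,\dots,K\}$. We call the nodes and edges its *parts*. The CRF is
$$P_\phi(y\mid x)=\exp\Big(\sum_a\phi_a(y_a)-A_x(\phi)\Big),$$
where $\phi_a$ is the table of scores of part $a$ on this example and $A_x$ is the log-partition function. Some labelings of parts may be forbidden in advance. We collect all tables of all training examples in one vector $\phi$, and write $\|\phi\|_a$ for the Euclidean norm of table $a$. The oscillation (maximum minus minimum) of that table is at most $\sqrt2\|\phi\|_a$.

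**Training Objective** With $N$ the total number of parts, the loss is
$$L(\phi)=-\frac1N\sum_{(x,y)}\ln P_\phi(y\mid x).$$
If examples carry weights, all sums and averages over examples, including $N$, are weighted. The weak learners form a compact set $\mathcal H$ of score vectors with $\|h\|_a\le1$ for all $a$. Features and parameter sharing are encoded in $\mathcal H$. A call to the weak learner takes a vector $g$ and returns a minimizer of $\langle g,h\rangle$ over $\mathcal H$. A *target* is any $\phi^*\in B\operatorname{conv}\mathcal H$. It need not minimize $L$ or generate the data.

**Challenges for Function Learning** A quadratic bound that touches $L$ at the current model has at least the curvature of that model. We give up touching, and accept a bound that lies higher but is flatter. The trade-off has to be made separately at each part, with no knowledge of the target.

**Our Approach** The construction needs only the following *general setting*. The function $L$ is convex and Lipschitz on $\mathbb R^d$. The $\|\cdot\|_a^2$ are finitely many positive semidefinite quadratic forms with positive definite sum, and $\|h\|_a\le 1$ on $\mathcal H$. Define the *robust loss*
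$$L_\rho(\phi)=\sup\big\{\mathbb E\,L(\phi+\delta):\ \mathbb E\delta=0,\ \ \mathbb E\|\delta\|_a^2\le\rho\text{ for all }a\big\},\tag{1}$$
where $\delta$ ranges over finitely supported random vectors. The noise may be correlated across parts in any way. The function $L_\rho$ is finite and convex in $\phi$, and $L_0=L$. It is nondecreasing in $\rho$, and concave in $\rho$ because noise distributions can be mixed.

A *certificate* at $\phi$ is a triple $(c,g,\lambda)$, with all $\lambda_a\ge0$, such that
$$L(\phi+\delta)\le c+\langle g,\delta\rangle+\sum_a\lambda_a\|\delta\|_a^2\quad\text{for all }\delta.\tag{2}$$
Its *value* at level $\rho$ is $c+\rho\sum_a\lambda_a$.

**Lemma 2.1.** *Every certificate at $\phi$ satisfies, for all vectors $d$ and all $\rho'\ge0$,*
$$L_{\rho'}(\phi+d)\le c+\langle g,d\rangle+\sum_a\lambda_a\big(\|d\|_a^2+\rho'\big).\tag{3}$$
*For $\rho>0$, the least value of a certificate is attained and equals $L_\rho(\phi)$. A certificate of least value has $g=\nabla L_\rho(\phi)$.*

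*Proof.* Apply (2) to $d+\delta$ and take expectations. The cross terms vanish, which gives (3). In particular every value is at least $L_\rho(\phi)$.

Let $V(u,s)$ be the supremum of $\mathbb EL(\phi+\delta)$ subject to $\mathbb E\delta=u$ and $\mathbb E\|\delta\|_a^2\le s_a$. On the convex set where the constraints are feasible, $V$ is finite, concave and nondecreasing in $s$. The point $(0,\rho\mathbf 1)$ is interior to this set, so $V$ has a supergradient $(g,\lambda)$ there, with $\lambda\ge0$. For deterministic $\delta$ this gives
$$L(\phi+\delta)\le L_\rho(\phi)+\langle g,\delta\rangle+\sum_a\lambda_a(\|\delta\|_a^2-\rho),$$
which is a certificate of value $L_\rho(\phi)$.

For any certificate of this value, (3) gives $L_\rho(\phi+d)\le L_\rho(\phi)+\langle g,d\rangle+O(|d|^2)$. Since $L_\rho$ is convex, $g$ is its gradient. □

## 3 Upper Bound Derivation using the Mixing Rate of the Target

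Our guarantee will be stated through the *noise modulus* of the target,
$$\omega(\rho)=L_\rho(\phi^*)-L(\phi^*).$$
In this section we bound it for CRFs. Fix an example, and let $E$ and $\operatorname{Var}$ refer to $y\sim P=P_{\phi^*}(\cdot\mid x)$. For $F=\sum_a\delta_a(y_a)$ put
$$D_x(\delta)=\ln E\,e^{F-EF}\ \ge 0.$$
Linear terms average to zero in (1), so $\omega(\rho)=\frac1N\sum_x\sup\mathbb E\,D_x(\delta)$.

For a chain, we call numbers $\gamma_v\ge1$ *diagonal bounds* if
$$\operatorname{Var}\Big(\sum_vf_v(y_v)\Big)\le\sum_v\gamma_v\operatorname{Var}f_v(y_v)\quad\text{for all functions }f_v.\tag{4}$$
The condition used in [2] is $\gamma_i\mathbf H_{ii}\ge\sum_j|\mathbf H_{ij}|$, where $\mathbf H$ is the covariance matrix of the node indicators. It implies (4) with $\gamma_v$ the maximum of 1 and the factors at node $v$. To see this, center the $f_v$, use diagonal dominance, and bound each $\mathbf H_{ii}$ by the probability of its label.

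For a rooted tree, write $v'$ for the parent of $v$. As in [2], let
$$\alpha_v=1-\sum_k\min_{k'}P(y_v=k\mid y_{v'}=k'),$$
with the minimum over labels of positive probability. Let $\pi(v,w)$ be the product of the $\alpha$'s on the path from $v$ down to $w$, excluding $\alpha_v$. Put $\beta_v=1+\sum_u\pi(v,u')$, summed over the strict descendants $u$ of $v$.

**Theorem 3.1.** *The noise modulus satisfies the following bounds. All quantities are computed at the target, and averages are over all training nodes.*

*(a) On arbitrary graphs, $\omega(\rho)\le\sqrt{2\rho}$.*

*(b) On chains with diagonal bounds of average $\bar\gamma$, $\omega(\rho)\le432\,\bar\gamma\rho$.*

*(c) On trees, $\omega(\rho)\le\overline{\beta^2}\,\rho$, where $\overline{\beta^2}$ is the average of $\beta_v^2$.*

*(d) On arbitrary graphs, if $D_x(\delta)\le\Gamma\sum_a\|\delta\|_a^2$ for every example and all $\delta$, then $\omega(\rho)\le\Gamma\rho$.*

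Part (a) holds because $F-EF\le\sqrt2\sum_a\|\delta\|_a$, and (d) is immediate. The hypothesis of (d) is Gaussian concentration. On bounded-degree graphs it holds with $\Gamma$ independent of size when the row and column sums of the target's Dobrushin matrix are bounded away from 1 [11]. Part (c) is proved in the supplementary material.

Part (b) turns a bound on the Hessian at one point into a bound for perturbations of any size. It needs no lower bound on the marginals. Define the maximal correlation
$$r(s,v)=\sup\big\{\|E[f(y_v)\mid y_s]\|_2:\ Ef=0,\ \|f\|_2\le1\big\}.$$

**Lemma 3.1.** *On a chain, $(v-s+1)^2\,r(s,v)^2\le\sum_{u=s}^v\gamma_u$ for $s<v$.*

*Proof.* Take an extremal $f$ and set $f_u=E[f(y_v)\mid y_u]$ for $s\le u\le v$. Then $\operatorname{Var}f_u\le1$. For $u\le w$, the Markov property gives $Ef_uf_w=Ef_u^2\ge Ef_s^2=r(s,v)^2$. Substitute these functions in (4). □

**Lemma 3.2.** *Let $X_1,X_2,\dots,X_m$ be a finite-state Markov chain, not necessarily homogeneous, whose consecutive maximal correlations are at most $1/2$. If $EF_j(X_j)=0$ and $|F_j|\le\sigma_j$, then $\ln E\exp\sum_jF_j\le3\sum_j\sigma_j^2$.*

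This is a crude form of Hoeffding's inequality for Markov chains [4]. We include a proof in the supplementary material.

*Proof of Theorem 3.1(b).* We cut the chain where the target decorrelates. Put $v_0=1$. While $v_{j-1}<n$, let $v_j$ be the first $v>v_{j-1}$ with $r(v_{j-1},v)\le1/2$, or $n$ if there is none. The length $\ell_j=v_j-v_{j-1}$ satisfies
$$\ell_j^2\le4\sum_{u=v_{j-1}}^{v_j-1}\gamma_u.\tag{5}$$
This is trivial if $\ell_j=1$. Otherwise it follows from Lemma 3.1, because $r(v_{j-1},v_j-1)>1/2$.

Block $j$ consists of the nodes in $(v_{j-1},v_j]$ and the edges between $v_{j-1}$ and $v_j$. Node 1 is added to the first block, and a one-node chain is a single block with $\ell_1=1$. Thus block $j$ has at most $3\ell_j$ parts. Let $F_j$ be its centered contribution to $F$, and let $\sigma_j=\sqrt2\sum_{a\in\text{block }j}\|\delta\|_a$. Then $|F_j|\le\sigma_j$.

Each $F_j$ is a function of $X_j=(y_{v_{j-1}},\dots,y_{v_j})$. The $X_j$ of one parity form a Markov chain. The maximal correlation of $X_j$ and $X_{j+2}$ is at most $r(v_j,v_{j+1})$, which is at most $1/2$ since block $j+1$ is not the last. Separate the two parities by Cauchy–Schwarz and apply Lemma 3.2 to the functions $2F_j$. This gives $D_x(\delta)\le6\sum_j\sigma_j^2$.

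The blocks do not depend on $\delta$, so Minkowski's inequality gives $\mathbb E\sigma_j^2\le18\ell_j^2\rho$. By (5), $\mathbb ED_x(\delta)\le432\rho\sum_v\gamma_v$. Sum over examples and divide by $N$. □

## 4 Noise-Robust Boosting for CRFs

Algorithm 1 takes Frank–Wolfe steps on the robust loss while lowering the noise level. Its only parameter is $B$.

**Algorithm 1** Noise-Robust Boosting

> Set $\phi_0=0$. For $t=0,1,2,\dots$:
> 1. Set $\rho_t=16B^2/(t+1)$ and $\eta_t=2/(t+2)$.
> 2. Find a certificate $(c_t,g_t,\lambda_t)$ at $\phi_t$ of least value at level $\rho_t$.
> 3. Call the weak learner on $g_t$ to obtain $h_t$.
> 4. Set $\phi_{t+1}=(1-\eta_t)\phi_t+\eta_tBh_t$.

**Convergence Analysis** The following is our main result.

**Theorem 4.1.** *In the general setting of Section 2, for every $T\ge1$ and every $\phi^*\in B\operatorname{conv}\mathcal H$,*
$$L(\phi_T)\ \le\ L_{32B^2/(T+1)}(\phi^*).$$

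*Proof.* The step $d=\eta_t(Bh_t-\phi_t)$ satisfies, for every $a$,
$$\|d\|_a^2\le\frac{16B^2}{(t+2)^2}\le\rho_t-\rho_{t+1}.$$
Apply (3) with $\rho'=\rho_{t+1}$. The drop in the noise level cancels the quadratic term, however large the multipliers $\lambda_t$ are:
$$L_{\rho_{t+1}}(\phi_{t+1})\le L_{\rho_t}(\phi_t)+\langle g_t,d\rangle.$$
By the choice of $h_t$, and since $g_t$ is the gradient of the convex function $L_{\rho_t}$,
$$\langle g_t,d\rangle\le\eta_t\langle g_t,\phi^*-\phi_t\rangle\le\eta_t\big(L_{\rho_t}(\phi^*)-L_{\rho_t}(\phi_t)\big).$$
Writing $R_t=L_{\rho_t}(\phi_t)$, we obtain
$$R_{t+1}\le(1-\eta_t)R_t+\eta_tL_{\rho_t}(\phi^*).\tag{6}$$
Multiply by $(t+1)(t+2)$ and telescope. This gives
$$R_T\le\sum_{t<T}w_tL_{\rho_t}(\phi^*),\qquad w_t=\frac{2(t+1)}{T(T+1)}.$$
The weights sum to 1, and $\sum_tw_t\rho_t=32B^2/(T+1)$. Concavity in $\rho$ and the inequality $L(\phi_T)\le R_T$ finish the proof. □

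If the weak learner misses its minimum by at most $\tau$ in each round, the same proof gives an additional term $B\tau$. Combining the theorem with Theorem 3.1 yields the rates.

**Corollary 4.1.** *For every target, $L(\phi_T)-L(\phi^*)\le8B/\sqrt T$ on arbitrary graphs. The same run also achieves $O(\bar\gamma B^2/T)$ on chains, $32\overline{\beta^2}B^2/T$ on trees, and $32\Gamma B^2/T$ under the hypothesis of Theorem 3.1(d).*

The theorem also applies outside CRFs. Take a single Euclidean norm and $1\le q\le2$. Suppose that, for some $g$, the bound $L(\phi^*+\delta)\le L(\phi^*)+\langle g,\delta\rangle+M\|\delta\|^q$ holds for all $\delta$. Then the excess loss is at most $M(32B^2/T)^{q/2}$, with no smoothness required at any other point.

**Relation to GBCRF** Like the GBCRF algorithm of [2], Algorithm 1 builds a separable quadratic with its own coefficient at each part. Our quadratic is a global upper bound, and need not touch the loss. Its slope $g_t$ therefore differs from the likelihood gradient. Dependence in the current model changes what the weak learner is asked to fit, while the step sizes stay fixed.

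**Time Complexity** We do not know how to carry out step 2 efficiently on arbitrary graphs, where ordinary inference is already hard. Even on a chain, checking (2) is a nonconcave maximization. It can nevertheless be solved by dynamic programming over marginals.

**Theorem 4.2.** *Suppose each graph is given with a tree decomposition that has no more bags than nodes and at most $Q\ge2$ labelings per bag ($Q=K^2$ for trees). Let $B\ge1$ and $0<\varepsilon\le1$. Algorithm 1 can be run with approximate certificates so that Theorem 4.1 holds up to an additive $\varepsilon$, using $T$ weak learner calls and $N(QBT/\varepsilon)^{O(Q)}$ other arithmetic operations.*

For chains with many labels, a second upper bound on the loss avoids the exponent $Q$. It loses a logarithm and needs a window length as input.

**Theorem 4.3.** *For chains without forbidden labelings and any integer $w\ge1$, there is an algorithm that uses one weak learner call and $O(NK^3)$ other operations per round and satisfies, for every target,*
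$$L(\phi_T)-L(\phi^*)\le\frac{\ln\big(1+(K-1)r_w^2\big)}{2w}+\frac{1200\,wB^2}{T}.$$
*Here $r_w$ is the largest $r(v,v+w)$ of the target on the training set. If the target has diagonal bounds at most $\gamma$, a suitable $w$ gives excess loss $\varepsilon\le 1$ in $O(\gamma B^2\log(K/\varepsilon)/\varepsilon)$ rounds.*

Both proofs are in the supplementary material.

## 5 Related Work

Dietterich, Hao and Ashenfelter [3] boost the CRF likelihood with first-order steps. Chen, Singh and Guestrin [2] introduced the mixing-based diagonal bounds in which our rates are expressed. Both methods fit the likelihood gradient of the current model.

Maurey's argument [16] shows that sparse ensembles exist. Its greedy counterparts [8, 20] assume curvature bounds over the whole feasible set. For nonsmooth losses, Grubb and Bagnell [7] show that plain gradient boosting can fail and repair it under a weak learning assumption. Lan [13] and Thekumparampil et al. [18] use smoothing, and together establish the worst-case order $1/\varepsilon^2$ for linear oracle calls. The $1/\sqrt T$ branch of Corollary 4.1 is therefore known in substance. Rates that depend only on growth around the solution are known for projected subgradient methods [6], but these do not produce sparse ensembles. To our knowledge, Theorem 4.1 is the first result to match Maurey's bound at each target with $T$ linear oracle calls. It uses more than gradient access to the loss.

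Several ingredients are classical. Lemma 2.1 is moment-problem duality, used with marginal moments by Bertsimas, Natarajan and Teo [1]. Smoothing by quadratics that lie above a function is related to the regularization of Lasry and Lions [14]. Potentials defined by worst-case noise recall drifting games [17]. Theorem 3.1(c) is a martingale bound of the kind proved by Kontorovich [10]. The surrogate in Theorem 4.3 is in the spirit of the Hölder bounds of Liu and Ihler [15]. The random signs in Section 6 follow the pattern of lower bounds for binary boosting [5].

## 6 Lower Bounds

We now show that the rates are optimal and that the usual algorithm misses them. Proofs are in the supplementary material.

**Chains** The factor $\bar\gamma$ is necessary until the mixing-free rate takes over.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge1$, $B>0$, and let $T\ge B^2$ be an integer. There are a weighted training set of binary chains with equality constraints, a class $\mathcal H$, and a target with diagonal bounds at most $\gamma$, such that every predictor that depends on the input only through $T$ members of $\mathcal H$ has excess loss at least $c\min\{\gamma B^2/T,\ B/\sqrt T\}$.*

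**Every Target** A *replication* of a problem consists of finitely many copies of its score vector, with probability weights. Its loss is the average loss of the copies, and its form $\|\cdot\|_a^2$ is the average over the copies. For CRFs, this means copying the training set, adding a feature that identifies the copy, and normalizing weak learners in mean square over the copies. We place the same $\phi^*$ in every copy.

**Theorem 6.2.** *In the general setting, let $\phi^*$ be any vector with $\|\phi^*\|_a\le B/2$ for all $a$. Let $\omega$ be its noise modulus, and let $T\ge1$.*

*(a) For every replication and every normalized class with $\phi^*\in B\operatorname{conv}\mathcal H$, Algorithm 1 has excess loss at most $32\,\omega(B^2/T)$.*

*(b) For some such replication and class, every convex combination of $T$ members of $B\mathcal H$ has excess loss at least $\omega(B^2/T)/108$.*

In this sense the noise modulus is the exact rate, also on loopy graphs. For instance, take one example whose target has coexisting phases: some $F=\sum_af_a(y_a)$ with $\|f\|_a\le1$ satisfies $P(F-EF\ge\kappa N)\ge\kappa$. The noise $\pm\sqrt\rho f$ gives $\omega(\rho)\ge\frac12\big(\kappa\sqrt\rho-N^{-1}\ln\frac1\kappa\big)$. For fixed $\kappa$ and large $N$ the rate is then $\Theta(B/\sqrt T)$, whereas it is $O(\Gamma B^2/T)$ under Gaussian concentration.

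**Line Search** Dependence in the intermediate models is a real obstacle for ordinary gradient boosting.

**Theorem 6.3.** *For all large even $n$ there are two binary chains of length $n$, a class $\mathcal H$, and a target with $B,\bar\gamma=O(1)$ and $L(\phi^*)\le0.01$, for which the following holds. Start from zero, and in each round add a multiple of one weak learner by exact line search. Choose the weak learner either by its correlation with the gradient or by the decrease in loss. Then $L\ge0.17$ throughout the first $n$ rounds.*

On this instance, Algorithm 1 reaches loss $0.02$ in a number of rounds independent of $n$.

## 7 Conclusion

The number of weak learners needed to match a CRF is governed by how that CRF responds to noise in its potentials. On chains this response is controlled by the diagonal Hessian bound of [2], evaluated at the target and averaged over the data, and the resulting rate is optimal. Our results concern training loss, and we have not tested the algorithms empirically. It remains open whether the exact chain rate can be attained in time polynomial in the number of labels.

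# Supplementary Material

## A Proofs of Lemma 3.2 and Theorem 3.1(c)

*Proof of Lemma 3.2.* We follow the operator method of [4, 9]. Let $P_j:L^2(X_{j+1})\to L^2(X_j)$ be conditional expectation. Let $S_j$ act on $L^2(X_j)$ by fixing constants and multiplying centered functions by $1/\sqrt2$. Then $P_j=S_jU_jS_{j+1}$ with $\|U_j\|\le1$. Hence
$$E\exp\sum_jF_j=\langle1,e^{F_1}P_1e^{F_2}\cdots P_{m-1}e^{F_m}1\rangle\le\prod_j\|S_je^{F_j}S_j\|.$$
We bound one factor and drop the index. If $\sigma>1/2$, the factor is at most $e^\sigma\le e^{3\sigma^2}$. Otherwise $e^F\le1+F+\sigma^2$. For a unit vector $b+f$, with $b$ constant and $f$ centered, the quadratic form of the positive operator $Se^FS$ is
$$\begin{aligned}E\,e^F\big(b+f/\sqrt2\big)^2&\le1-\tfrac12\|f\|^2+\sigma^2+\sqrt2\sigma\|f\|+\tfrac\sigma2\|f\|^2\\&\le1+\sigma^2+\sqrt2\sigma\|f\|-\tfrac14\|f\|^2\ \le\ 1+3\sigma^2.\qquad\square\end{aligned}$$

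*Proof of Theorem 3.1(c).* Let $f_u$ be the sum of the tables of $\delta$ at node $u$ and at the edge to its parent, if any. Let $o_u$ be the oscillation of $f_u$. Then $\mathbb Eo_u^2\le8\rho$.

Reveal the labels with parents before children. Given the earlier labels, the Doob martingale of $F$ depends on $y_v$ only through $f_v+\sum_uE[f_u\mid y_v]$, summed over strict descendants $u$. The function $E[f_u\mid y_{u'}]$ has oscillation at most $o_u$. Conditioning a function of $y_w$ on $y_{w'}$ multiplies its oscillation by at most $\alpha_w$, because the rows of the transition matrix share mass $1-\alpha_w$.

The increment at $v$ thus lies in an interval of length $I_v=o_v+\sum_u\pi(v,u')o_u$. Hoeffding's lemma gives $D_x(\delta)\le\frac18\sum_vI_v^2$, and Minkowski's inequality gives $\mathbb EI_v^2\le8\rho\beta_v^2$. □

## B Proof of Theorem 4.2

*Certificates.* Fix an example with $N_x$ parts and an accuracy $\zeta\le\min\{1,\sqrt\rho\}$. We first find a nearly optimal certificate for $A_x$. By the junction tree theorem [19],
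$$A_x(\phi)=\max_m\ \langle\phi,m\rangle+H(m).$$
Here $m$ ranges over consistent bag marginals supported on permitted labelings. The entropy $H(m)$ is the sum over bags of the entropy of the bag minus the entropy of its intersection with its parent. Maximizing over $\delta$ in (2) shows that, for $\lambda>0$, the least admissible $c$ is
$$c(g,\lambda)=\max_m\ \langle\phi,m\rangle+H(m)+\sum_a\frac{\|m-g\|_a^2}{4\lambda_a}.\tag{7}$$
For each $m$, this expression is jointly convex in $(g,\lambda)$.

Start from an optimal certificate and modify it in three steps.

- Raise each $\lambda_a$ to at least $\zeta/\rho$. The value rises by at most $\zeta N_x$.
- Project each table $g_a$ onto the probability simplex. This does not increase (7).
- Cap each $\lambda_a$ at $1/\zeta$. Now $\|m-g\|_a^2\le2$, so the value rises by at most $\zeta N_x/2$.

We therefore optimize over this product of simplices and intervals.

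Next restrict the entries of $m$ to multiples of $1/M$, where $M=\lceil Q/\zeta\rceil$. This lowers (7) by at most $\zeta N_x$. Indeed, let $\hat m$ be the empirical marginals of $M$ independent labelings drawn from a maximizer $m$. They are consistent and lie on the grid. The linear term is unbiased, and the expected quadratic term does not decrease. The expected entropy of an intersection does not increase. The expected entropy of a bag decreases by $\mathbb E\,\mathrm{KL}(\hat m\|m)\le\mathbb E\chi^2(\hat m\|m)\le Q/M$, computed on that bag.

Each bag has at most $(M+1)^Q$ grid marginals, and the objective is a sum over bags. Dynamic programming thus finds the grid maximum, and a subgradient of it in $(g,\lambda)$, in time $N_x(M+1)^{O(Q)}$.

The diameter of the domain and the Lipschitz constant of the value are both at most $\sqrt{N_x}\operatorname{poly}(\rho,1/\rho,1/\zeta)$. Projected subgradient descent therefore reaches accuracy $\zeta N_x$ in $\operatorname{poly}(\rho,1/\rho,1/\zeta)$ steps. Adding $\zeta N_x$ to the grid maximum restores (2), and the resulting value is within $4\zeta N_x$ of the optimum.

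The supremum (1) separates over examples. Subtracting the scores of the observed labels, summing, and dividing by $N$ gives a certificate for $L$ of value at most $L_\rho(\phi)+\xi$, where $\xi=4\zeta$.

*Effect of the errors.* Put $\Lambda=\sum_a\lambda_a$. Since $c\ge L(\phi)$, the bound of Theorem 3.1(a) at $\phi$ gives $\Lambda\le(\sqrt{2\rho}+\xi)/\rho$. Let $e=\phi^*-\phi$ and $s=\sqrt\xi$. By convexity and (3),
$$L_\rho(\phi^*)-L_\rho(\phi)\ge\frac{L_\rho(\phi)-L_\rho(\phi-se)}s\ge\langle g,e\rangle-\sqrt\xi\,(1+4B^2\Lambda).$$
Hence (6) holds with additive error at most $\xi+\sqrt\xi(1+4B^2\Lambda)$. Since $16B^2/T\le\rho_t\le16B^2$, some $\zeta$ polynomially small in $BT/\varepsilon$ makes the $T$ errors sum to at most $\varepsilon$. □

## C Proof of Theorem 4.3

Cut each chain at $v_0=1<v_1<\dots<v_m=n$, with gaps $w$ except possibly for a shorter last gap. Form blocks as in Section 3, so block $j$ has $N_j\le3w$ parts. Let $W_j(k,k')$ be its partition function with end labels $k$ and $k'$. Sum out $y_1$ in $W_1$ and $y_n$ in $W_m$. Then the partition function is the scalar $Z=W_1\cdots W_m$.

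For vectors $z_1,\dots,z_{m-1}\in[-2B,2B]^K$, and scalars $z_0=z_m=0$, define
$$\tilde W_j=\operatorname{diag}(e^{z_{j-1}})\,W_j\operatorname{diag}(e^{-z_j}),\qquad\tilde A_x(\phi,z)=\sum_j\ln\|\tilde W_j\|_F.$$
The product of the $\tilde W_j$ is still $Z$, and the Frobenius norm is submultiplicative, so $A_x\le\tilde A_x$. Let $\tilde L$ be $L$ with $\tilde A_x$ in place of $A_x$.

The algorithm is Frank–Wolfe on $\tilde L$, jointly in $(\phi,z)$, with steps $2/(t+2)$. Differentiating the matrix products costs $O(NK^3)$. Linear minimization takes one weak learner call and a choice of signs for $z$.

*Curvature.* The function $2\ln\|\tilde W_j\|_F$ is a log-sum-exp of linear functions of $(\phi,z)$, and so is convex. Parametrize a segment of the domain by $[0,1]$. Each of these linear functions has slope at most $4BN_j+16B\le20BN_j$ in absolute value. The second derivative of $\ln\|\tilde W_j\|_F$ is half a variance of slopes, and hence at most $200B^2N_j^2$. That of $\tilde L$ is thus at most $C=600wB^2$. After $T$ steps, Frank–Wolfe is within $2C/(T+2)$ of the minimum [8, Theorem 1].

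*Gap at the target.* There is no gap when there is only one block. Otherwise consider the forward and backward vectors $p_j=W_1\cdots W_j$ and $q_j=W_{j+1}\cdots W_m$ of the target. Set $z_j=\frac12\ln(p_j/q_j)$ entrywise.

The label $y_{v_j}$ enters one node and two edges, so $z_j$ has oscillation at most $3B/\sqrt2$. Adding a constant moves it into $[-2B,2B]^K$ without changing $\tilde A_x$.

Before this shift, the first and last factors each have norm $\sqrt Z$. Every other factor has entries
$$\tilde W_j(k,k')=\frac{P(y_{v_{j-1}}=k,\ y_{v_j}=k')}{\sqrt{P(y_{v_{j-1}}=k)\,P(y_{v_j}=k')}}.$$
Its top singular value is 1 and the others are at most $r_w$. There are at most $n/w$ such factors, and each adds at most $\frac12\ln(1+(K-1)r_w^2)$ to $\tilde A_x-A_x$. This proves the displayed bound.

If all $\gamma_v\le\gamma$, Lemma 3.1 gives $r(v,v+\ell)\le1/2$ for $\ell=\lceil4\gamma\rceil$. Maximal correlations are submultiplicative along a chain, so $w=\ell\lceil\log_4(K/\varepsilon)\rceil$ makes the first term at most $\varepsilon/2$. □

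## D Proofs of the Lower Bounds

*Proof of Theorem 6.1.* Let $n=\lfloor\min\{\gamma,\sqrt T/B\}\rfloor$. Use chains of length $n$ with labels $\pm1$, and forbid unequal neighbors. By Cauchy–Schwarz, (4) holds with $\gamma_v=n$.

The input $x$ is uniform on $\{\pm1\}^{2T}$. The weak learner $h_i$ has node scores $x_iy_v/\sqrt2$, and the target is $\phi^*=\frac B{2T}\sum_ih_i$. Weight the pairs $(x,y)$ by their probabilities under the target.

Fix $T$ of the weak learners. The common label has conditional mean $\tanh(U+V)$, where $U$ comes from these $T$ coordinates and $V$ from the others. The two are independent scaled sums of signs, each of variance $\sigma^2=n^2B^2/(8T)\le1/8$. The excess loss is an expected Kullback–Leibler divergence divided by $2n-1$. By Pinsker's inequality it is at least
$$\frac1{4n}\mathbb E\operatorname{Var}\big(\tanh(U+V)\mid U\big)=\frac1{8n}\mathbb E\big(\tanh(U+V)-\tanh(U+V')\big)^2,$$
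where $V'$ is an independent copy of $V$.

The Paley–Zygmund inequality gives $|V-V'|\ge\sigma$ with probability at least $1/12$. Chebyshev's inequality gives $\max(|U|,|V|,|V'|)>3$ with probability at most $1/24$. So with probability at least $1/24$ the difference above is at least $\sigma/\cosh^26$ in absolute value. The excess loss is therefore $\Omega(\sigma^2/n)=\Omega(nB^2/T)$. □

*Proof of Theorem 6.2.* (a) Given admissible noise for the replication, choosing a random copy gives admissible noise for the original problem. So the modulus of the replication is at most $\omega$. Apply Theorem 4.1 and the concavity of $\omega$.

(b) Let $\rho=B^2/(36T)$. Take admissible noise $\delta$ at level $\rho$ with $\mathbb EL(\phi^*+\delta)-L(\phi^*)\ge\frac23\omega(\rho)$. Index the copies by the value of $\delta$ and by independent uniform signs $z_1,\dots,z_{2T}$. Put $z_0=-\sum_{i\ge1}z_i/\sqrt{2T}$, and define
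$$Bh_i=\phi^*+5\sqrt T\,z_i\,\delta,\qquad0\le i\le2T.$$
The mean of $\|Bh_i\|_a^2$ is at most $B^2/4+25T\rho\le B^2$. Weights proportional to $(\sqrt{2T},1,\dots,1)$ show that $\phi^*\in B\operatorname{conv}\mathcal H$.

A convex combination with weights $w_i$ equals $\phi^*+S\delta$, where
$$S=5\sqrt T\sum_{i\ge1}b_iz_i,\qquad b_i=w_i-w_0/\sqrt{2T}.$$
Suppose at most $T$ weights are nonzero. Choose a set $I$ of $T$ positive indices that contains every positive index in use. Then $\|b_{I^c}\|=w_0/\sqrt2$, and
$$1=\sum_{i\in I}b_i+w_0\big(1+\sqrt{T/2}\big)\le\sqrt T\|b_I\|+(\sqrt2+\sqrt T)\|b_{I^c}\|\le\sqrt{7T}\,\|b\|.$$
Khintchine's inequality, with constant $1/\sqrt3$, gives $\mathbb E|S|\ge5/\sqrt{21}>1$.

The function $\psi(s)=\frac12\mathbb E[L(\phi^*+s\delta)+L(\phi^*-s\delta)]-L(\phi^*)$ is even and convex. Jensen's inequality gives $\mathbb EL(\phi^*-\delta)\ge L(\phi^*)$, so $\psi(1)\ge\omega(\rho)/3$. Since $S$ is symmetric and independent of $\delta$, the excess loss is
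$$\mathbb E\psi(|S|)\ge\psi(\mathbb E|S|)\ge\psi(1)\ge\omega(B^2/T)/108.\qquad\square$$

*Proof of Theorem 6.3.* The labels are $\pm1$. The first sequence is $+1$ on its first half and $-1$ on its second half. The second sequence is constantly $+1$. Let $\theta=e^{-9}$. The class consists of the following three weak learners and their negatives, with all other scores zero.

- $h_0$ has edge scores $y_iy_{i+1}/2$ on the first sequence.
- $h_\pm$ have node scores $\pm y_i/2$ on the first sequence and $\theta y_i/2$ on the second.

Write $\phi=2(Jh_0+b_+h_++b_-h_-)$, $u=b_+-b_-$ and $v=b_++b_-$. Then
$$NL=\big[\ln Z(J,u)-(n-3)J\big]+n\ln(1+e^{-2\theta v}),\qquad N=4n-2,$$
where $Z(J,u)$ is the partition function of the Ising chain with coupling $J$ and field $u$.

The target is $J=3$, $u=0$, $v=3/\theta$. It has $B=6+6/\theta$. Its correlations decay at least as fast as powers of $\tanh3$, so (4) holds with all factors equal to $e^6$. Its loss is at most $(6+\ln2+2ne^{-6})/N\le0.01$.

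At zero, the derivatives of $NL$ in $J$ and in $b_\pm$ are $-(n-3)$ and $-\theta n$. The decreases available along these directions are $n\ln2-O(\log n)$ and $O(\theta^2n)$. So both selection rules begin with $h_0$.

At zero field, neighbors disagree independently with probability $q=1/(1+e^{2J})$. We claim that after every round
$$n|u|\le1\qquad\text{and}\qquad(n-1)q\le e^2.$$

A line search along $h_0$ leaves $u$ fixed and makes the expected number of disagreements equal to 1. When $n|u|\le1$, the model has density at least $e^{-2}$ relative to the zero-field chain. This gives the second inequality.

A line search along $h_\pm$ leaves $q$ fixed, and its stationarity condition implies $|E\sum_iy_i|\le2\theta n$ on the first sequence. Pair each labeling with its negative, and keep only the constant labelings in the numerator. For large $n$ this gives
$$\Big|E\sum_iy_i\Big|\ge(1-q)^{n-1}\,n\tanh(n|u|)\ge e^{-8}n\tanh(n|u|).$$
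Hence $\tanh(n|u|)\le2/e<\tanh1$, which gives the first inequality. The claim follows by induction.

Each round changes $u$ and $v$ by the same absolute amount, which by the claim is at most $2/n$. So $|v|\le2$ during the first $n$ rounds, and $L\ge n\ln(1+e^{-4\theta})/N\ge0.17$. □
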